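\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cyc}{cyc}

\title{Tensor Low Cycle Rank Approximation without Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor cycle rank describes three factors contracted around a triangle, a pattern that arises in parsing with probabilistic grammars. Deng, Gao and Song showed that a $(1+\epsilon)$-optimal cycle rank-$k$ approximation of $A\in\R^{n\times n\times n}$ can be found in time
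\[
O(\nnz(A))+n\poly(k,1/\epsilon)+\exp(O(k^6/\epsilon)).
\]
We give a simpler proof. In place of their three sketched regression problems, we project the factors of a good solution orthogonally onto sketches of $A$. The part that a projection removes is orthogonal to the new residual after sketching, and so it was nearly orthogonal before. All the probability in the proof then reduces to one second-moment computation for CountSketch, which we include. The only result used without proof is the general algorithm for real polynomial inequalities, which the original proof also needs.
\end{abstract}

\section{Introduction}

Probabilistic context-free grammars have been used to study whether language models learn to parse \cite{zpga23}. In such a grammar, the probability that a symbol $a$ generates words $i$ through $j$ of a sentence satisfies
\[
p(i,j,a)=\sum_{b,c}\sum_{m=i}^{j-1}p(i,m,b)\,p(m+1,j,c)\,\Pr[a\to bc].
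\]
Each of the summation indices $m,b,c$ joins two of the three factors. This pattern led Deng, Gao and Song \cite{dgs23} to the following notion, also known as the tensor ring format \cite{zzx16}.

\begin{definition}[Cycle rank]\label{def:cycle}
Let $U,V,W$ be matrices with $k^2$ columns each, indexed by pairs in $[k]\times[k]$. Write $U_{ab}$ for column $(a,b)$ of $U$, and put
\[
\cyc(U,V,W):=\sum_{a=1}^k\sum_{b=1}^k\sum_{c=1}^k U_{ab}\otimes V_{bc}\otimes W_{ca}.
\]
A tensor of this form is said to have cycle rank $k$. For $A\in\R^{n\times n\times n}$, let
\[
\OPT:=\inf_{U,V,W\in\R^{n\times k^2}}\|A-\cyc(U,V,W)\|_F^2 .
\]
\end{definition}

\subsection{Our Result}

We give a new proof of the main theorem of \cite{dgs23}.

\begin{theorem}[\cite{dgs23}; informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Given $A\in\R^{n\times n\times n}$, $k\ge1$ and $\epsilon\in(0,1)$, a randomized algorithm finds the factors of a cycle rank-$k$ tensor $B$ with $\|A-B\|_F^2\le(1+\epsilon)\OPT$ in time
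\[
O(\nnz(A))+n\poly(k,1/\epsilon)+\exp(O(k^6/\epsilon)).
\]
\end{theorem}

Apart from a polynomial solver, the proof in \cite{dgs23} imports three results:
\begin{itemize}
\item subspace embedding and approximate matrix product bounds for a Gaussian matrix composed with a CountSketch \cite[Lemma B.22]{swz19};
\item a theorem on sketched multiple regression \cite[Theorem 36]{cw13};
\item an input sparsity reduction \cite[Lemma C.3]{swz19}.
\end{itemize}
We import none of them. Gaussian matrices, regression problems and pseudoinverses disappear from the argument. What remains is one lemma about CountSketch (Lemma~\ref{lem:hash}) and two consequences of it, each a few lines long (Lemmas~\ref{lem:project} and~\ref{lem:reduce}). The new step is Lemma~\ref{lem:project}.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:overview} explains the idea. Section~\ref{sec:prelim} proves the three lemmas. Section~\ref{sec:main} states the algorithm and proves the theorem.

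\section{Related Work}\label{sec:related}

\subsection{Tensor Decompositions}

\paragraph{Relative error algorithms.}
Song, Woodruff and Zhong \cite{swz19} treated classical, Tucker and train rank, and \cite{dgs23} carried their method over to cycle rank. These two papers are the closest to ours. The outline of our algorithm is theirs: restrict the factors to sketched column spaces, hash the three modes, and call a polynomial solver. So is the idea of changing an unknown good solution one factor at a time.

Mahankali, Woodruff and Zhang \cite{mwz24} avoid the solver for Tucker and train rank, at the price of an exponential factor that multiplies $n$. For general tensor networks they allow the output rank to exceed $k$. Neither guarantee gives Theorem~\ref{thm:informal}.

\paragraph{Tensor rings.}
Sampling and sketching have also been used to speed up alternating least squares for tensor rings \cite{mb21,yl22}. These methods do not come with a comparison to the global optimum.

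\subsection{Numerical Linear Algebra}

\paragraph{Input sparsity embeddings.}
CountSketch comes from \cite{ccf02}, and Clarkson and Woodruff \cite{cw13} used it to obtain input sparsity time. Lemma~\ref{lem:hash} is an inner product form of their affine embedding property \cite[Section 7.5]{cw13}, and we do not claim it as new. We prove it by the second-moment method used for subspace embeddings in \cite{mm13,nn13}.

\paragraph{Orthogonality and squared distortion.}
In sketched least squares, orthogonality turns a distortion $\delta$ into a loss of only $O(\delta^2)$. This goes back to Sarl\'os \cite{s06}; see \cite[Appendix C]{e25} and \cite[Section 4]{fast26} for recent analyses of sketched least squares. There the orthogonality comes from the normal equations. Lemma~\ref{lem:project} uses the same effect, but gets the orthogonality from the range and kernel of a projection, so no least squares problem is needed.

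\section{Technique Overview}\label{sec:overview}

\paragraph{Projecting a good solution.}
Flatten the input and a good solution along one mode, obtaining matrices $A$ and $B$. We want to move the columns of $B$ into the column space of a sketch $AS^\top$. Let $P$ be the orthogonal projection onto that space, and replace $B$ by $PB$. This only multiplies one factor by $P$, so the cycle format is preserved.

After sketching, the new residual $A-PB$ has its columns in the range of $P$, while the removed part $B-PB$ has its columns in the kernel. If the sketch preserves inner products to accuracy $\delta$, the angle between these two matrices has cosine at most $\delta$ in absolute value. Hence the squared error grows by a factor of at most $1/(1-\delta^2)$.

We can therefore take $\delta$ of order $\sqrt\epsilon$, and a plain CountSketch with $s=O(k^4/\epsilon)$ rows suffices. This is more than the $O(k^2/\epsilon)$ rows of the composed sketch in \cite{dgs23}. It leaves $3sk^2=O(k^6/\epsilon)$ unknowns, which is what the theorem allows.

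\paragraph{Input sparsity reduction.}
The same preservation of inner products lets us hash each mode down to $\poly(k,1/\epsilon)$ coordinates while nearly preserving the error of every remaining candidate.

\paragraph{Solving the small problem.}
The hashed error is a polynomial of degree at most six in the unknowns. Its infimum might not be attained, so we first compute the infimum and then ask for a point of nearly that value.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:hash} contains the probabilistic estimate, and Sections~\ref{sec:project} and~\ref{sec:reduce} draw its two consequences. Section~\ref{sec:solver} states the solver.

\subsection{Notations}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|_F$ is its norm. The input $A$ is given as a list of its $\nnz(A)$ nonzero entries.

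The flattening $B_{(i)}$ of a third-order tensor $B$ is the matrix whose rows are indexed by mode $i$ and whose columns are indexed by the other two modes. To \emph{apply} a matrix $M$ to mode $i$ is to replace $B_{(i)}$ by $MB_{(i)}$. Applying $T_1,T_2,T_3$ to the three modes of $B$ gives a tensor denoted $B(T_1,T_2,T_3)$.

The following is immediate from Definition~\ref{def:cycle}, by collecting the terms that contain each column of $U_i$.

\begin{fact}\label{fact:flat}
If $B=\cyc(U_1,U_2,U_3)$, then $B_{(i)}=U_iZ$ for a matrix $Z$ that depends only on the other two factors. Thus $\rank B_{(i)}\le k^2$, and applying $M$ to mode $i$ amounts to replacing $U_i$ by $MU_i$.
\end{fact}

\subsection{CountSketch}\label{sec:hash}

\begin{definition}[CountSketch]
A CountSketch $S\in\R^{t\times N}$ has $u$-th column $\sigma_ue_{h(u)}$, where all the signs $\sigma_u\in\{-1,1\}$ and buckets $h(u)\in[t]$ are uniform and independent.
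\end{definition}

For matrices $A\in\R^{N\times p}$ and $Y\in\R^{N\times q}$, define the linear space
\[
\cL(A,Y):=\{zA+YZ:\ z\in\R,\ Z\in\R^{q\times p}\}.
\]

\begin{lemma}[Inner products]\label{lem:hash}
Fix $A$ and $Y$ with $\rank Y\le d$, and let $\delta>0$. Let $S\in\R^{t\times N}$ be a CountSketch with $t\ge200(d+1)^2/\delta^2$. With probability at least $0.99$,
\[
|\langle SM,SM'\rangle-\langle M,M'\rangle|\le\delta\,\|M\|_F\|M'\|_F
\qquad\text{for all }M,M'\in\cL(A,Y).
\]
\end{lemma}

\begin{proof}
The symmetric matrix $\Delta:=S^\top S-I$ has zero diagonal. Its entries $\Delta_{uv}=\sigma_u\sigma_v\mathbf 1[h(u)=h(v)]$ for $u<v$ are uncorrelated, with mean $0$ and variance $1/t$. So for fixed matrices $G,G'$ of the same shape with $N$ rows, putting $H:=GG'^\top$, we have
\begin{equation}\label{eq:variance}
\E\langle G,\Delta G'\rangle^2=\frac1t\sum_{u<v}(H_{uv}+H_{vu})^2\le\frac2t\|H\|_F^2\le\frac2t\|G\|_F^2\|G'\|_F^2 .
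\end{equation}

Let the columns of $Q$ be an orthonormal basis of the column space of $Y$. Let $F$ be $A-QQ^\top A$ scaled to have norm $1$. Every $M\in\cL(A,Y)$ can be written as $M=QZ+zF$ with $\|M\|_F^2=\|Z\|_F^2+z^2$. (If $A=QQ^\top A$, take $F=0$ and $z=0$.) Write $M'=QZ'+z'F$ in the same way. Then
\[
\langle M,\Delta M'\rangle=\langle Z,Q^\top\Delta Q\,Z'\rangle+z'\langle Z,Q^\top\Delta F\rangle+z\langle Z',Q^\top\Delta F\rangle+zz'\langle F,\Delta F\rangle .
\]
By Cauchy--Schwarz, this is at most $\xi\|M\|_F\|M'\|_F$ in absolute value, where
\[
\xi^2:=\|Q^\top\Delta Q\|_F^2+2\|Q^\top\Delta F\|_F^2+\langle F,\Delta F\rangle^2 .
\]
Apply \eqref{eq:variance} to each entry of $Q^\top\Delta Q$ and $Q^\top\Delta F$, and to the last term. This gives $\E\,\xi^2\le\frac2t(d^2+2d+1)\le\delta^2/100$. By Markov's inequality, $\xi\le\delta$ with probability at least $0.99$.
\end{proof}

\subsection{Low-rank Approximation by Projection}\label{sec:project}

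\begin{lemma}[Projection]\label{lem:project}
Fix $A,B\in\R^{n\times N}$ with $\rank B\le d$, and let $\eta\in(0,1)$. Let $S\in\R^{s\times N}$ be a CountSketch with $s\ge200(d+1)^2/\eta$, and let $P$ be the orthogonal projection onto the column space of $AS^\top$. With probability at least $0.99$,
\[
\|A-PB\|_F^2\le\frac{\|A-B\|_F^2}{1-\eta}.
\]
\end{lemma}

\begin{proof}
Put $R:=A-PB$ and $D:=B-PB$. Since $PAS^\top=AS^\top$, the sketches
\[
RS^\top=P(A-B)S^\top\qquad\text{and}\qquad DS^\top=(I-P)BS^\top
\]
have inner product zero. Whatever $P$ is, $R^\top$ and $D^\top$ lie in the fixed space $\cL(A^\top,B^\top)$. So Lemma~\ref{lem:hash} with $\delta=\sqrt\eta$ gives $|\langle R,D\rangle|\le\sqrt\eta\,\|R\|_F\|D\|_F$ with probability at least $0.99$. In that event, completing the square gives
\[
\|A-B\|_F^2=\|R-D\|_F^2\ge\|R\|_F^2-2\sqrt\eta\,\|R\|_F\|D\|_F+\|D\|_F^2\ge(1-\eta)\|R\|_F^2 .\qedhere
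\]
\end{proof}

\subsection{Input Sparsity Reduction}\label{sec:reduce}

Let $A\in\R^{n\times n\times n}$, and let $Y_i\in\R^{n\times s}$ and $T_i\in\R^{t\times n}$ for $i\in[3]$. For a triple $X=(X_1,X_2,X_3)$ of $s\times k^2$ matrices, define the true error and the hashed error by
\begin{align}
g(X)&:=\|A-\cyc(Y_1X_1,\,Y_2X_2,\,Y_3X_3)\|_F^2,\label{eq:g}\\
f(X)&:=\|A(T_1,T_2,T_3)-\cyc(T_1Y_1X_1,\,T_2Y_2X_2,\,T_3Y_3X_3)\|_F^2.\label{eq:f}
\end{align}
The next lemma plays the role of \cite[Lemma C.3]{swz19}.

\begin{lemma}[Hashing the modes]\label{lem:reduce}
Fix $A,Y_1,Y_2,Y_3$ and $\eta\in(0,1)$. Let $T_1,T_2,T_3$ be independent CountSketches with $t\ge200(s+1)^2/\eta^2$ rows. With probability at least $0.97$,
\begin{equation}\label{eq:compare}
(1-\eta)^3g(X)\le f(X)\le(1+\eta)^3g(X)\qquad\text{for all }X.
\end{equation}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:flat}, applying $T_1,T_2,T_3$ in turn carries the residual in \eqref{eq:g} to the residual in \eqref{eq:f}. Just before step $i$, its $i$-th flattening has the form $A'_{(i)}-Y_iX_iZ$, where $A'$ is $A$ with the earlier modes hashed. For every $X$, this matrix lies in $\cL(A'_{(i)},Y_i)$, a space determined by $T_1,\dots,T_{i-1}$. Condition on these, and use Lemma~\ref{lem:hash} with $\delta=\eta$ and $M=M'$. With probability at least $0.99$, step $i$ multiplies the squared norm of every residual by a factor in $[1-\eta,1+\eta]$. Take a union bound over the three steps.
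\end{proof}

\subsection{Solving Small Problems}\label{sec:solver}

We use the standard algorithms for global optimization and for finding sample points of semi-algebraic sets.

\begin{theorem}[{\cite{bpr96}; see \cite[Chapters 13 and 14]{bpr06}}]\label{thm:solver}
Let $f$ be a nonnegative real polynomial of degree at most $6$ in $m$ variables, given by its coefficients. Each of the following takes $\exp(O(m))$ arithmetic operations and comparisons:
\begin{itemize}
\item computing $\inf_{x\in\R^m}f(x)$;
\item given $\theta\in\R$, finding $x\in\R^m$ with $f(x)\le\theta$, or reporting that there is none.
\end{itemize}
The answers are exact, and are specified through real roots of univariate polynomials.
\end{theorem}

We measure time as in \cite{dgs23}. Operations on real numbers, including the numbers returned by the solver, have unit cost, and bit complexity is not counted.

\section{Tensor Cycle Rank}\label{sec:main}

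We now combine the lemmas to analyze Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Cycle rank approximation using only CountSketch}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{CycleApprox}{$A,n,k,\epsilon$}\Comment{Theorem~\ref{thm:formal}}
\State $\eta\gets\epsilon/22$, \quad $s\gets\lceil200(k^2+1)^2/\eta\rceil$, \quad $t\gets\lceil200(s+1)^2/\eta^2\rceil$.
\State Take independent CountSketches $S_i\in\R^{s\times n^2}$ and $T_i\in\R^{t\times n}$ for $i\in[3]$.\label{line:draw}
\State Compute $Y_i\gets A_{(i)}S_i^\top$ and $T_iY_i$ for $i\in[3]$, and compute $A(T_1,T_2,T_3)$.\label{line:sketch}
\State Expand the polynomial $f$ of \eqref{eq:f}.\label{line:expand}
\State Compute $\mu\gets\inf f$, and find $\wh X$ with $f(\wh X)\le(1+\eta)\mu$. Fail if there is none.\label{line:solve}
\State \Return $Y_1\wh X_1,\ Y_2\wh X_2,\ Y_3\wh X_3$.\label{line:return}
\EndProcedure
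\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $A\in\R^{n\times n\times n}$, $k\ge1$ and $\epsilon\in(0,1)$. Suppose that the infimum $\OPT$ is attained or is positive. Algorithm~\ref{alg:main} runs in time
\[
O(\nnz(A))+n\poly(k,1/\epsilon)+\exp(O(k^6/\epsilon)).
\]
With probability at least $9/10$, it returns $U,V,W\in\R^{n\times k^2}$ (equivalently, three $n\times k\times k$ tensors) such that
\[
\|A-\cyc(U,V,W)\|_F^2\le(1+\epsilon)\OPT .
\]
\end{theorem}

The theorem in \cite{dgs23} is stated with a minimum, which is the case where $\OPT$ is attained. We exclude only an unattained infimum of zero, for which no output could satisfy the inequality.

\begin{proof}
By hypothesis, we can fix $B=\cyc(U_1,U_2,U_3)$ with $\|A-B\|_F^2\le(1+\eta)\OPT$ before any sketch is drawn.

Let $P_i$ be the orthogonal projection onto the column space of $Y_i$. For $i=1,2,3$ in turn, replace the factor $U_i$ by $P_iU_i$. By Fact~\ref{fact:flat}, step $i$ multiplies the $i$-th flattening of the current tensor by $P_i$. This flattening has rank at most $k^2$ and is determined by $S_1,\dots,S_{i-1}$. Conditional on these, Lemma~\ref{lem:project} shows that with probability at least $0.99$, step $i$ multiplies the squared error by at most $1/(1-\eta)$. Moreover, $P_iU_i=Y_iX_i^*$ for some $X_i^*\in\R^{s\times k^2}$. So with probability at least $0.97$,
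\begin{equation}\label{eq:good}
g(X^*)\le\frac{1+\eta}{(1-\eta)^3}\OPT .
\end{equation}
The $T_i$ are independent of the $Y_i$. By Lemma~\ref{lem:reduce}, both \eqref{eq:compare} and \eqref{eq:good} hold with probability at least $0.94$. Assume that they do.

Line~\ref{line:solve} then does not fail. If $\mu>0$, a suitable $\wh X$ exists by the definition of the infimum. If $\mu=0$, then $\OPT=0$, because $f\ge(1-\eta)^3g\ge(1-\eta)^3\OPT$ everywhere. In that case \eqref{eq:good} and \eqref{eq:compare} give $f(X^*)=0$, so $X^*$ is suitable.

Since $f(\wh X)\le(1+\eta)f(X^*)$, we conclude from \eqref{eq:compare} and \eqref{eq:good} that
\[
g(\wh X)\le\frac{(1+\eta)^4}{(1-\eta)^3}\,g(X^*)\le\frac{(1+\eta)^5}{(1-\eta)^6}\OPT\le\frac{\OPT}{1-11\eta}=\frac{\OPT}{1-\epsilon/2}\le(1+\epsilon)\OPT .
\]
The left side is the squared error of the output.

\paragraph{Time complexity.}
Both $s$ and $t$ are $\poly(k,1/\epsilon)$.
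\begin{itemize}
\item In Line~\ref{line:draw}, we draw only those columns of $S_i$ that correspond to nonzero columns of $A_{(i)}$. Radix sorting the nonzero entries by their column index in $[n]^2$ identifies these columns. The line takes $O(\nnz(A)+n)$ time.
\item In Line~\ref{line:sketch}, each nonzero entry of $A$ is added, with a sign, to one entry of each $Y_i$ and to one entry of $A(T_1,T_2,T_3)$. Together with initialization and the products $T_iY_i$, this takes $O(\nnz(A)+ns+t^3)$ time.
\item Line~\ref{line:expand} takes $\poly(k,s,t)$ time. The polynomial $f$ has degree at most $6$ in $3sk^2=O(k^6/\epsilon)$ variables, so Line~\ref{line:solve} takes $\exp(O(k^6/\epsilon))$ time by Theorem~\ref{thm:solver}.
\item Line~\ref{line:return} takes $O(nsk^2)$ time.
\end{itemize}
The sum of these costs is within the stated bound.
\end{proof}

\begin{thebibliography}{ZPGA23}

\bibitem[arX26]{fast26}
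\emph{Fast on-the-fly error estimation for low-rank approximation}.
Preprint, arXiv:2612.47622.

\bibitem[BPR96]{bpr96}
S.~Basu, R.~Pollack and M.-F.~Roy.
On the combinatorial and algebraic complexity of quantifier elimination.
\emph{Journal of the ACM}, 43(6):1002--1045, 1996.

\bibitem[BPR06]{bpr06}
S.~Basu, R.~Pollack and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.

\bibitem[CCF02]{ccf02}
M.~Charikar, K.~Chen and M.~Farach-Colton.
Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem[CW13]{cw13}
K.~L.~Clarkson and D.~P.~Woodruff.
Low rank approximation and regression in input sparsity time.
In \emph{STOC}, 2013. arXiv:1207.6365.

\bibitem[DGS23]{dgs23}
Y.~Deng, Y.~Gao and Z.~Song.
Solving tensor low cycle rank approximation. arXiv preprint, April 2023.

\bibitem[Epp25]{e25}
E.~N.~Epperly.
\emph{Make the most of what you have: Resource-efficient randomized algorithms for matrix computations}.
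arXiv:2512.15929, 2025.

\bibitem[MB21]{mb21}
O.~A.~Malik and S.~Becker.
A sampling-based method for tensor ring decomposition.
In \emph{ICML}, 2021. arXiv:2010.08581.

\bibitem[MM13]{mm13}
X.~Meng and M.~W.~Mahoney.
Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression.
In \emph{STOC}, 2013.

\bibitem[MWZ24]{mwz24}
A.~V.~Mahankali, D.~P.~Woodruff and Z.~Zhang.
Near-linear time and fixed-parameter tractable algorithms for tensor decompositions.
In \emph{ITCS}, 2024. arXiv:2207.07417.

\bibitem[NN13]{nn13}
J.~Nelson and H.~L.~Nguyen.
OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings.
In \emph{FOCS}, 2013. arXiv:1211.1002.

\bibitem[Sar06]{s06}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{FOCS}, 2006.

\bibitem[SWZ19]{swz19}
Z.~Song, D.~P.~Woodruff and P.~Zhong.
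Relative error tensor low rank approximation.
In \emph{SODA}, 2019. arXiv:1704.08246.

\bibitem[YL22]{yl22}
Y.~Yu and H.~Li.
Practical sketching-based randomized tensor ring decomposition.
arXiv:2209.05647, 2022.

\bibitem[ZPGA23]{zpga23}
H.~Zhao, A.~Panigrahi, R.~Ge and S.~Arora.
Do transformers parse while predicting the masked word?
In \emph{EMNLP}, 2023.

\bibitem[ZZX+16]{zzx16}
Q.~Zhao, G.~Zhou, S.~Xie, L.~Zhang and A.~Cichocki.
Tensor ring decomposition. arXiv:1606.05535, 2016.

\end{thebibliography}

\end{document}
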